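# The exact distortion–rate function of distributed optimization, attained by error feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight analyses of error feedback give the worst-case rate of a given method, but not the rate of the best possible method. We determine the latter, over all compressors and all error compensation mechanisms. Suppose that $n\ge2$ agents hold smooth, strongly convex functions with condition number $\kappa$, and send $B$ bits per coordinate in total. As the dimension grows, the minimax relative squared error in the primal–dual solution converges to exactly

$$4^{-B/\Lambda},\qquad \Lambda=\tfrac12\Big(n+\sqrt{n^2+(n-1)(\kappa-1)^2/\kappa}\Big).$$

The lower bound allows arbitrary encodings, arbitrary interaction and unlimited local computation. It is attained by a proximal form of error feedback. The same method is exactly optimal at every bit rate and every horizon when one agent is sampled per round, and when two agents speak in parallel.

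## 1 Introduction

In distributed learning, $n$ agents and a server solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$

where only agent $i$ knows $f_i$. To save bandwidth, messages are passed through a compressor $\mathcal C$. It is usually assumed to be *contractive*: $\mathbb E\|\mathcal C(v)-v\|^2\le\epsilon\|v\|^2$. Mechanisms such as EF [3] and EF²¹ [4] correct the resulting errors.

Berg Thomsen, Taylor and Dieuleveut [1] computed the exact contraction factors of these two mechanisms for one agent, as functions of $\epsilon$ and $\kappa$. The two factors coincide, and are worse than that of compressed gradient descent (CGD). Their paper ends by asking whether better mechanisms exist. A complete answer requires an equally exact bound that applies to every mechanism.

> *What is the best contraction factor that any method can achieve at a given bit rate?*
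>
> *What accuracy does a given total number of bits buy?*
>
> *Can error feedback reach these limits?*

The answers depend on a single number, which also determines the optimal step size:

$$\Lambda:=\frac12\left(n+\sqrt{n^2+(n-1)\frac{(\kappa-1)^2}{\kappa}}\right),\qquad \eta:=\frac{2(\Lambda-n+1)}{L+\mu}.\tag{1}$$

We show that $\Lambda$ is the exact cost, in bits per coordinate, of halving the distance to the solution. The optimal method is Algorithm 1.

> **Algorithm 1: Proximal error feedback (PEF)**
>
> **Initialization:** $x=0$ and $g_1=\dots=g_n=0$.
>
> **In each round:**
>
> 1. An agent $i$ is drawn uniformly at random.
> 2. It computes $y=\arg\min_y\big\{f_i(y)-\langle g_i,y\rangle+\frac{n-1}{2\eta}\|y-x\|^2\big\}$ and sends $m=\mathcal C(y-x)$.
> 3. The server sets $x\gets x+m$, $\;g_i\gets g_i-(n-1)m/\eta$, and $g_j\gets g_j+m/\eta$ for $j\ne i$.

Since $y-x=-\frac{\eta}{n-1}(\nabla f_i(y)-g_i)$, the agent compresses the difference between a gradient and its running estimate, as in EF²¹. Here the gradient is taken at an implicit point, and the estimates always sum to zero.

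**Contributions.**

1. We give a Lyapunov function and a closed-form contraction factor for PEF, under arbitrary data heterogeneity (Theorem 1).
2. We prove that no method improves on this factor, at any bit rate or over any number of rounds (Theorem 2).
3. We determine the minimax error of unrestricted protocols exactly, for every $n$, $\kappa$ and total budget (Theorem 3).

As in [1], the guarantees are dimension-free. The optimality statements concern the limit $d\to\infty$ with all other parameters fixed.

**Paper outline.** Section 2 reviews earlier work and defines the model. Section 3 states the results, Section 4 explains the method of proof, and Section 5 concludes. Complete proofs are in the appendix.

**Notations.** $\mathcal F_{\mu,L}$ is the class of $L$-smooth, $\mu$-strongly convex functions, with $0<\mu<L$. We set $\kappa=L/\mu$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The minimizer of $f$ is $x_\star$.

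## 2 Background

### 2.1 Theoretical results on compressed methods

The analysis of [1] was extended to several agents in [2], where EF²¹ is shown to keep its single-agent factor. Tightness in both papers is specific to the method analyzed.

With independent unbiased compressors, ADIANA [5, 6] sends $O(d(n+\sqrt{n\kappa}))$ real numbers per halving of the error in high dimension. Lower bounds are known for linear-span or zero-respecting methods facing a worst-case compressor, and are tight up to constants or logarithms [6, 7]. Lin, Kostina and Hassibi [8] obtained sharp relations between bit rate and contraction factor for a single worker.

Without compression, the update in Algorithm 1 is of a known type. For two agents it is Peaceman–Rachford splitting [14, 15]. For general $n$ it is a Prox-Finito update [16] with a different step size, and is related to Point-SAGA and its refinement [17, 18]. Compression of local models and of splitting methods was studied in [19, 20].

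### 2.2 Communication complexity

Tsitsiklis and Luo [9] introduced the problem of counting bits in convex optimization. Alistarh and Korhonen [10] proved an $n$-agent lower bound for point-to-point communication that does not grow with $\kappa$. They list the dependence on $\kappa$, and the exact complexity in the broadcast model, as open problems.

Bounds for linear systems and regression appear in [11, 12]. Arjevani and Shamir [13] bound the number of rounds under a structural assumption on the method. None of these works determines the minimax error itself.

### 2.3 Definitions & Notation

For an estimate $x$ of $x_\star$ and estimates $g_i$ of $\nabla f_i(x_\star)$, define

$$\mathcal V(x,g):=\|x-x_\star\|^2+\frac1{nL\mu}\sum_{i=1}^n\|g_i-\nabla f_i(x_\star)\|^2 .$$

The class $\mathcal P_d$ consists of all $f_1,\dots,f_n\in\mathcal F_{\mu,L}$ on $\mathbb R^d$ with $\mathcal V(0,0)\le1$. This condition only fixes the scale.

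**Definition 1 (Protocol).** A protocol draws a shared random seed, and the agents then send bits one at a time. The seed and the previous bits determine who speaks next. The bit sent is any measurable function of these data and of the speaker's $f_i$. The output $(\hat x,\hat g)$ is a function of the seed and all the bits.

Thus only the agents' messages are charged, and the server relays them for free. Let $D_d(B)$ be the infimum of $\sup_{\mathcal P_d}\mathbb E\,\mathcal V(\hat x,\hat g)$ over protocols that send at most $Bd$ bits in total.

**Definition 2 (Protocols at rate $R$).** In each of $K$ rounds, the speakers simultaneously send $\lfloor Rd\rfloor$ bits each. In the *sampled* model there is one speaker, drawn uniformly at the start of the round, independently of the seed and the past. In the *parallel* model all agents speak. The corresponding minimax errors are $D_d^{\rm samp}(R,K)$ and $D_d^{\rm par}(R,K)$.

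The following assumption is used only for upper bounds.

**Assumption 1.** For some $\epsilon\in[0,1)$ and all $v$, we have $\mathbb E\,\mathcal C(v)=(1-\epsilon)v$ and $\mathbb E\|\mathcal C(v)\|^2\le(1-\epsilon)\|v\|^2$. Each call uses fresh randomness.

Such a compressor is contractive with parameter $\epsilon$. Examples are random sparsification and, after rescaling, every unbiased compressor with bounded relative variance. In high dimension, a random spherical code achieves $\epsilon=4^{-R}$ with $R$ bits per coordinate (Lemma 1).

## 3 Main results

### 3.1 Convergence rate and tuning for PEF

**Theorem 1.** *Let $f_1,\dots,f_n\in\mathcal F_{\mu,L}$, let $\mathcal C$ satisfy Assumption 1, and let $\eta$ be given by (1). Each round of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal V(x^+,g^+)\le\Big(1-\frac{1-\epsilon}{\Lambda}\Big)\mathcal V(x,g).$$

*If $n=2$ and both agents speak in every round, with their updates added, the factor is $\epsilon+(1-\epsilon)q^2$.*

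### 3.2 Tightness over all methods and multiple iterations

**Theorem 2.** *For every $n\ge2$, $\kappa>1$, $R>0$ and $K\ge1$, with $\epsilon=4^{-R}$,*

$$\lim_{d\to\infty}D_d^{\rm samp}(R,K)=\Big(1-\frac{1-\epsilon}{\Lambda}\Big)^K,\qquad \liminf_{d\to\infty}D_d^{\rm par}(R,K)\ge\Big(1-\frac{n(1-\epsilon)}{\Lambda}\Big)^K .$$

*For $n=2$ the second bound is attained:*

$$\lim_{d\to\infty}D_d^{\rm par}(R,K)=\big(\epsilon+(1-\epsilon)q^2\big)^K .$$

The two limits have no prefactor. Momentum, longer memory, curvature information and nonlinear coding therefore bring no worst-case gain in these models, even over finitely many rounds.

### 3.3 The distortion–rate function

We now let the protocol choose who speaks, when, and for how long.

**Theorem 3.** *For every $n\ge2$, $\kappa>1$ and $B>0$,*

$$\lim_{d\to\infty}D_d(B)=4^{-B/\Lambda}.$$

*This value is approached by Algorithm 1 as the bit rate per message tends to zero.*

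**Remark 1.** All the lower bounds hold for quadratic functions. If only $\mathbb E\|\hat x-x_\star\|^2$ is measured, they remain valid after multiplication by

$$\frac{\Lambda-n+1}{2\Lambda-n}\in\Big[\frac1n,\frac12\Big].$$

The exponent $\Lambda$ is therefore also exact for the primal problem alone.

### 3.4 Rate comparison

Table 1 compares Theorem 2 with the tight factor of EF²¹ from [1, 2]. The EF²¹ guarantee uses one gradient per round and covers every contractive compressor. The gap is what can be gained by designing the compressor, the local computation and the mechanism together.

| | $\kappa=2$ | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|
| EF²¹, optimally tuned | 0.633 | 0.885 | 0.987 |
| Best possible, attained by PEF | 0.272 | 0.452 | 0.752 |

*Table 1: Contraction factors for two agents in parallel, at one bit per coordinate ($\epsilon=1/4$).*

By [1], the factor of EF²¹ is at least that of CGD, namely $\big(\frac{\kappa'-1}{\kappa'+1}\big)^2$ with $\kappa'=\kappa\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon}$. With $\epsilon=4^{-R}$, this guarantee costs at least $n(\kappa-1)$ bits per coordinate per halving, for every $R$. The optimum is $\Lambda\le n+\frac12\sqrt{n\kappa}$.

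The theorems also limit the benefit of very aggressive compression. PEF at rate $R$ costs at most $\Lambda R\ln4/(1-4^{-R})$ bits per coordinate per halving. At $R=1$ it is already within a factor $1.85$ of every protocol.

## 4 Methodology

We choose random quadratics on which the inequalities in the proof of Theorem 1 are equalities. Each agent's proximal response is then a random matrix $T_i$, whose spectrum we arrange to have mean zero. Centering of this kind is familiar from vector approximate message passing [22].

The main step is to associate a state of PEF with an *arbitrary* transcript. We replace each $T_i$ by its conditional mean and solve the resulting problem. Each agent has a private residual at this solution, and the residuals determine the best achievable error. This step uses a version of the pinning lemma [23, 24] and an induction along paths, in the spirit of pointer chasing [25].

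The residuals obey a conservation law. Whenever one agent removes an amount $\alpha$ of squared residual, every other agent gains $s^2\alpha$, where $1-(n-1)s^2=n/\Lambda$.

It remains to bound how quickly residuals can be removed. For Theorem 2 we use a volume version [27] of the entropy-power argument from sequential rate–distortion theory [26]. For Theorem 3 we count transcripts against the angles between public vectors and a random subspace.

## 5 Conclusion

Better error compensation mechanisms than EF²¹ exist, and in the models above none is better than PEF. The optimality results assume high dimension and a free downlink. Attaining them uses exact local proximal steps and a large random codebook, although Theorem 1 also applies to cheap compressors. Two questions remain:

- *What is the exact factor when $n\ge3$ agents speak in parallel at a fixed rate?*
- *What replaces $\Lambda$ when the agents have different constants $\mu_i$ and $L_i$?*

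## Organization of the appendix

Appendix A proves Theorem 1 and the upper bounds in Theorems 2 and 3. Appendix B constructs the hard instances and proves the conservation law. Appendix C proves the lower bounds.

## A Upper bounds

### A.1 Change of variables

Put $a=\eta\mu$ and $b=\eta L$. The number $\Lambda>n$ solves $(\Lambda-1)(\Lambda-n+1)=(n-1)(\kappa+1)^2/(4\kappa)$. Hence

$$\Lambda=n-1+\frac{a+b}2=1+\frac{n-1}2\Big(\frac1a+\frac1b\Big).\tag{2}$$

In particular $a<1<b$. Define

$$t_+=\frac{1-a}{n-1+a}\in(0,1),\qquad t_-=\frac{1-b}{n-1+b}\in(-1,0),\qquad s=\sqrt{-t_+t_-},\qquad\theta=-t_+-t_- .$$

Let $\Gamma=(n-1+a)(n-1+b)$. Expanding and using (2) gives

$$\Gamma=\Lambda(n-1+ab),\quad 1-(n-1)s^2=\frac n\Lambda,\quad 1-\frac\theta2=\frac{n\Lambda}\Gamma,\quad 1+\frac{(n-1)\theta}2=\frac{n\Lambda ab}\Gamma .\tag{3}$$

For $e=(e_1,\dots,e_n)$ with mean $\bar e$, it follows that

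$$V(e):=\sum_i\|e_i\|^2+\theta\sum_{i<j}\langle e_i,e_j\rangle=\frac{n\Lambda}\Gamma\Big(\sum_i\|e_i-\bar e\|^2+nab\|\bar e\|^2\Big).\tag{4}$$

Set $h_i=x-\eta g_i$ and $z_i=x_\star-\eta\nabla f_i(x_\star)$. If $\sum_ig_i=0$, then

$$V(h-z)=\frac{n^2ab}{n-1+ab}\,\mathcal V(x,g).\tag{5}$$

Finally, let $G_i(v)=y-\eta\nabla f_i(y)$, where $y$ solves $(n-1)y+\eta\nabla f_i(y)=v$. Then $z_i=G_i(\sum_{j\ne i}z_j)$.

### A.2 Proof of Theorem 1

Suppose agent $i$ speaks. Its point $y$ is the one defining $G_i(\sum_{j\ne i}h_j)$, and $G_i(\sum_{j\ne i}h_j)-h_i=n(y-x)$. The update adds $nm$ to $h_i$ and leaves the other $h_j$ unchanged.

Write $e=h-z$, $\sigma_i=\sum_{j\ne i}e_j$ and $e_i'=G_i(\sum_{j\ne i}h_j)-z_i$. Put $\xi=y-x_\star$ and $\psi=\eta(\nabla f_i(y)-\nabla f_i(x_\star))$. Then $\sigma_i=(n-1)\xi+\psi$ and $e_i'=\xi-\psi$, so

$$e_i'-t_+\sigma_i=\frac{n(a\xi-\psi)}{n-1+a},\qquad e_i'-t_-\sigma_i=\frac{n(b\xi-\psi)}{n-1+b}.$$

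The standard inequality $\langle\psi-a\xi,\psi-b\xi\rangle\le0$ for $\mathcal F_{\mu,L}$ becomes

$$\|e_i'\|^2+\theta\langle e_i',\sigma_i\rangle\le s^2\|\sigma_i\|^2.\tag{6}$$

The terms of $V$ involving $e_i$ are $\|e_i\|^2+\theta\langle e_i,\sigma_i\rangle$. By Assumption 1 and (6), their expected change is at most

$$(1-\epsilon)\big(\|e_i'\|^2+\theta\langle e_i',\sigma_i\rangle-\|e_i\|^2-\theta\langle e_i,\sigma_i\rangle\big)\le-(1-\epsilon)\langle e_i-t_+\sigma_i,e_i-t_-\sigma_i\rangle .$$

Now $e_i-t_+\sigma_i=\frac n{n-1+a}(e_i-\bar e+a\bar e)$, and likewise for $t_-$ and $b$. By (4),

$$\sum_i\langle e_i-t_+\sigma_i,e_i-t_-\sigma_i\rangle=\frac n\Lambda V(e).$$

Averaging over $i$ and using (5) proves the first claim.

For $n=2$, (2) gives $ab=1$, so $\theta=0$. The two changes then add, and the factor is $1-2(1-\epsilon)/\Lambda$. Since $2/\Lambda=1-q^2$, the second claim follows. ∎

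### A.3 From compressors to bits

We use the classical random spherical code [21].

**Lemma 1.** *Fix $R>0$. On inputs of bounded norm, there is a compressor using $Rd+O(\log d)$ bits with $\mathbb E\,\mathcal C(v)=\delta_dv$ and $\mathbb E\|\mathcal C(v)\|^2\le\delta_d\|v\|^2+d^{-2}$, where $\delta_d\to1-4^{-R}$.*

*Proof.* Draw $2^{\lfloor Rd\rfloor}$ independent uniform unit vectors from the seed. Let $w$ be the one maximizing $\langle w,v\rangle$. By symmetry, $\mathbb Ew=\sqrt{\delta_d}\,v/\|v\|$ for some $\delta_d$ independent of $v$.

For $0<t<1$, the cap $\{w:\langle w,v\rangle\ge t\|v\|\}$ has measure $(1-t^2)^{d/2+o(d)}$. Hence $\delta_d\to1-4^{-R}$.

Send the index of $w$ and an independent unbiased rounding $\ell$ of $\|v\|$ to a multiple of $1/d$. Set $\mathcal C(v)=\sqrt{\delta_d}\,\ell w$. ∎

By (6), over a fixed number of rounds on $\mathcal P_d$, all compressor inputs are bounded independently of $d$. The term $d^{-2}$ adds $O(d^{-2})$ to the final error. Applying Lemma 1 at rates increasing to $R$ proves the upper bounds in Theorem 2.

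Taking $R=B/K$ gives

$$\limsup_dD_d(B)\le\Big(1-\frac{1-4^{-B/K}}\Lambda\Big)^K\xrightarrow[K\to\infty]{}4^{-B/\Lambda}.$$

## B Worst-case instances and the conservation law

From now on, $o(1)$ denotes a quantity tending to zero in probability as $d\to\infty$. "Bounded" means bounded by a constant independent of $d$.

### B.1 The instances

Let $T_0$ be diagonal, with $\lfloor-t_-d/(t_+-t_-)\rfloor$ entries $t_+$ and the other entries $t_-$. Let $Q_1,\dots,Q_n$ be independent Haar matrices in $SO(d)$, and put $T_i=Q_iT_0Q_i^\top$. The law of $T_i$ is invariant under all orthogonal conjugations, and

$$\|T_i\|_{\rm op}\le1,\qquad \mathbb ET_i=O(1/d)I,\qquad T_i^2=s^2I-\theta T_i .\tag{7}$$

Let $H_i$ equal $\mu$ on the $t_+$-eigenspace of $T_i$ and $L$ on the other eigenspace. Fix $u$ with $\|u\|=1/s$, and set

$$f_i(x)=\tfrac12\langle x,H_ix\rangle-\tfrac1{n\eta}\langle(I-\eta H_i)u,x\rangle .$$

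Then $G_i(v)=T_i(u+v)$, so $z_i=T_i(u+\sum_{j\ne i}z_j)$.

We use three published facts.

**(F1) Concentration** [28, Chapter 5]. There is an absolute constant $C_0$ such that $\mathbb Ee^{t(F(Q)-\mathbb EF(Q))}\le e^{C_0t^2/d}$ for Haar $Q\in SO(d)$, all real $t$, and all $F$ that are 1-Lipschitz in Frobenius norm. Equivalently [29], any law $\nu$ on $SO(d)$ can be coupled with Haar measure at expected Frobenius distance at most $2\sqrt{C_0\,\mathrm{KL}(\nu\|\mathrm{Haar})/d}$.

**(F2) Asymptotic freeness** [30]. For fixed $m\ge1$, if consecutive indices differ, then $d^{-1}\mathbb E\operatorname{tr}(T_{i_m}\cdots T_{i_1})\to0$.

**(F3) Riesz rearrangement** [31, Theorem 3.7]. Let $\xi$ be a centered isotropic Gaussian vector, and let $A,S$ have finite volume. Replacing $A$ and $S$ by centered balls of the same volumes does not decrease $\int_A\mathbb P(x+\xi\in S)\,dx$.

### B.2 Transcripts

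Consider any sequence of deterministic protocols, indexed by $d$, with $O(d)$ bits. A *transcript* $\Pi$ is the history up to some point. In the sampled model it includes the speakers drawn so far.

Each bit constrains only its sender's input. Therefore the $Q_i$ are conditionally independent given $\Pi$, and one agent's bits do not change another agent's conditional law.

**Lemma 2 (Coupling).** *Let $Y$ take $e^{O(d)}$ values. From $(Y,Q_i)$ and fresh randomness one can construct a Haar matrix $Q_i^\circ$, independent of $Y$, such that $T_i^\circ=Q_i^\circ T_0Q_i^{\circ\top}$ satisfies $\mathbb E\|T_i-T_i^\circ\|_F=O(1)$. Moreover, $\mathbb E\|\mathbb E[T_i\mid Y]\|_F^2=O(1)$.*

*Proof.* Given a value of $Y$ of probability $p$, the law of $Q_i$ has density at most $1/p$. The map $Q\mapsto QT_0Q^\top$ is 2-Lipschitz. So (F1) gives a conditional coupling in which the expectation of $\|T_i-T_i^\circ\|_F$ is $O(\sqrt{\ln(1/p)/d})$. The same quantity bounds $\|\mathbb E[T_i\mid Y]-\mathbb ET_i\|_F$. Average over $Y$, whose entropy is $O(d)$. ∎

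Call $\Pi$ *pinned* if $\mathbb E\|\operatorname{Cov}(T_i\mid\Pi)\|_{\rm op}\to0$ for every $i$, where $T_i$ is viewed as a vector in $\mathbb R^{d^2}$. The empty transcript is pinned by (F1).

**Lemma 3 (Pinning).** *Every transcript can be extended to a pinned one with $o(d)$ bits. The extra bits of agent $i$ depend only on $Q_i$ and on its conditional law.*

*Proof.* Let $X$ be a top unit eigenvector of the current conditional covariance of $T_i$. Agent $i$ sends $\langle X,T_i\rangle$ to precision $1/d$, using $O(\log d)$ bits. If $M$ and $M^+$ are the conditional means of $T_i$ before and after, then

$$\mathbb E\|M^+\|_F^2-\mathbb E\|M\|_F^2\ge\mathbb E\langle X,M^+-M\rangle^2\ge\mathbb E\|\operatorname{Cov}(T_i\mid\Pi)\|_{\rm op}-d^{-2}.$$

Repeat this $\lceil\sqrt d\rceil$ times. By Lemma 2 the left sides sum to $O(1)$. At some deterministic step, the expected covariance norm is therefore $O(d^{-1/2})$. Stop there, and do the same for each agent. ∎

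When we insert these bits into a protocol, its original messages simply ignore them.

Call a bounded random vector $w$ *diffuse given* $\mathcal G$ if $\langle y,w\rangle=o(1)$ for every bounded $\mathcal G$-measurable $y$. Choosing $y$ as a top eigenvector shows that this is equivalent to $\mathbb E\|\mathbb E[ww^\top\mid\mathcal G]\|_{\rm op}\to0$. For such $w$,

$$Xw=o(1)\quad\text{if $X$ is $\mathcal G$-measurable and $\|X\|_F$ is bounded in probability.}\tag{8}$$

Diffuseness is preserved when $\mathcal G$ is reduced, or enlarged by independent randomness.

### B.3 Residuals determine the error

For symmetric matrices $M_i$ with spectra in $[t_-,t_+]$, the system

$$e_i=r_i+M_i\sum_{j\ne i}e_j\tag{9}$$

has a unique solution, with $\|e\|\le C\|r\|$ for a constant $C=C(n,\kappa)$. Indeed, with $S=\sum_je_j$ it reads $e_i=S+(I+M_i)^{-1}(r_i-S)$. Summing gives

$$\Big(\sum_i(I+M_i)^{-1}-(n-1)I\Big)S=\sum_i(I+M_i)^{-1}r_i,$$

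and the matrix on the left is at least $aI$.

Given $\Pi$, take $M_i=\mathbb E[T_i\mid\Pi]$. Define the public estimate $\hat z$, the residuals $r$ and the error $e$ by

$$\hat z_i=M_i\Big(u+\sum_{j\ne i}\hat z_j\Big),\qquad r_i=T_i\Big(u+\sum_{j\ne i}\hat z_j\Big)-\hat z_i,\qquad e=z-\hat z .$$

All three are bounded in terms of $n$ and $\kappa$ only. With $(\mathcal Tv)_i=T_i\sum_{j\ne i}v_j$, we have $e=r+\mathcal Te$.

**Lemma 4.** *Let $\Pi$ be pinned and $j\ne i$. Then $r_i$ and $e_i$ are diffuse given $(\Pi,Q_j)$, and $\langle e_i,e_j\rangle=o(1)$. Moreover,*

$$V(e)=\frac\Lambda n\sum_i\|r_i\|^2+o(1).$$

*Proof.* **Step 1: residuals.** We have $r_i=(T_i-M_i)(u+\sum_{l\ne i}\hat z_l)$, so pinning makes $r_i$ diffuse given $\Pi$. By conditional independence, it is diffuse given $(\Pi,Q_j)$.

**Step 2: paths.** A *path vector ending at $i_m$* is a vector $w=T_{i_m}\cdots T_{i_1}r_{i_0}$, where $m\ge0$ is fixed and consecutive indices among $i_0,\dots,i_m$ differ. We claim that $w$ is diffuse given $(\Pi,Q_j)$ whenever $j\ne i_m$. Step 1 is the case $m=0$.

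Fix $\zeta>0$. Round each $r_l$ to a point $\tilde r_l$ of a $\zeta$-net of size $e^{O(d)}$. Apply Lemma 2 to each agent $l$ with $Y=(\Pi,\tilde r_l)$, using independent randomness. By conditional independence, the matrices $(Q_l^\circ)_{l\ne j}$ are independent Haar matrices, and are independent of

$$\mathcal G_j=(\Pi,\tilde r_1,\dots,\tilde r_n,Q_j,Q_j^\circ).$$

For $m\ge1$, put $W=T_{i_m}^\circ\cdots T_{i_1}^\circ$ and $w^\circ=W\tilde r_{i_0}$. The matrix $\mathbb E[W\mid\mathcal G_j]$ is an orthogonally equivariant function of $T_j^\circ$. Since $T_j^\circ$ has two eigenspaces, this matrix equals $c_dI+c_d'T_j^\circ$ for deterministic bounded scalars $c_d,c_d'$. Applying (F2) to $W$ and to $T_j^\circ W$ shows that both scalars tend to zero.

For bounded $\mathcal G_j$-measurable $y$, (F1) and the Efron–Stein inequality give $\operatorname{Var}(\langle y,w^\circ\rangle\mid\mathcal G_j)=O(1/d)$. Thus $w^\circ$ is diffuse given $\mathcal G_j$.

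Next we show that $\|w-w^\circ\|\le\zeta+o(1)$. For $m=1$, apply Step 1 and (8) to

$$T_jr_i-T_j^\circ\tilde r_i=(T_j-T_j^\circ)r_i+T_j^\circ(r_i-\tilde r_i).$$

To extend a path by an index $j$, apply (8) to

$$T_jw-T_j^\circ w^\circ=T_j(w-w^\circ)+(T_j-T_j^\circ)w^\circ .$$

Since $\zeta$ is arbitrary, the claim follows.

**Step 3: orthogonality.** If path vectors $w$ and $w'$ end at different indices, then

$$\langle w,w'\rangle=\langle r_{i_0},T_{i_1}\cdots T_{i_m}w'\rangle=o(1).$$

Indeed, the second argument is a path vector that does not end at $i_0$, while $r_{i_0}$ is a function of $(\Pi,Q_{i_0})$.

**Step 4: summation.** Let $v=\mathcal T^mr$. Each $v_i$ is a finite sum of path vectors ending at $i$. By (7) and Step 3,

$$\|(\mathcal Tv)_i\|^2=s^2\Big\|\sum_{j\ne i}v_j\Big\|^2-\theta\Big\langle\sum_{j\ne i}v_j,(\mathcal Tv)_i\Big\rangle=s^2\sum_{j\ne i}\|v_j\|^2+o(1).$$

Hence $\|\mathcal T^mr\|^2=(1-n/\Lambda)^m\|r\|^2+o(1)$ by (3). The bound for (9) gives $\|e-\sum_{l<m}\mathcal T^lr\|\le C\|\mathcal T^mr\|$. Let $d\to\infty$ and then $m\to\infty$. This proves that $e_i$ is diffuse and that $\langle e_i,e_j\rangle=o(1)$.

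Finally, put $\sigma=\sum_{j\ne i}e_j$, which is diffuse given $(\Pi,Q_i)$. Then

$$\|e_i\|^2=\|r_i\|^2+2\langle T_ir_i,\sigma\rangle+s^2\|\sigma\|^2-\theta\langle\sigma,e_i-r_i\rangle=\|r_i\|^2+s^2\sum_{j\ne i}\|e_j\|^2+o(1).$$

Sum over $i$, and use (3) and $V(e)=\sum_i\|e_i\|^2+o(1)$. ∎

### B.4 Reduction to the residuals

Suppose the output is a function of a pinned transcript. Centering $\hat g$ only decreases $\mathcal V$, so we may assume that (5) applies to the output $\hat h$.

The error $e$ is asymptotically orthogonal to every direction determined by the transcript. Projecting off the direction $\hat h-\hat z$ in the inner product of $V$ gives $V(z-\hat h)\ge V(e)-o(1)$.

For the empty transcript, $\hat z=o(1)$ and $r_i=T_iu+o(1)$. Thus $\|r_i\|^2=1+o(1)$ by (7) and (F1), and $V(z)=\Lambda+o(1)$. In terms of the final residuals, we obtain

$$\frac{\mathcal V(\hat x,\hat g)}{\mathcal V(0,0)}\ge\frac1n\sum_i\|r_i\|^2-o(1).\tag{10}$$

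To pass to the minimax error, rescale $u$ so that $\mathcal V(0,0)\to1-\zeta$. The instance then lies in $\mathcal P_d$ with probability tending to one. For each $d$, fix a seed whose expected error on this event is at most the average over seeds. Undo the scaling, apply (10), and let $\zeta\to0$.

It therefore suffices to bound $\frac1n\mathbb E\sum_i\|r_i\|^2$ from below for deterministic protocols.

The same projection argument gives

$$\|\hat x-x_\star\|^2\ge\|\bar e\|^2-o(1)=V(e)/n^2-o(1).$$

By (5), this loses the factor $ab/(n-1+ab)$, which equals $(\Lambda-n+1)/(2\Lambda-n)$ by (2). This proves Remark 1, given the bounds below.

### B.5 The conservation law

Let $\Pi_0,\dots,\Pi_K$ be successive pinned transcripts, with $\Pi_0$ empty and $K$ fixed. Define

$$\Delta_{i,k}=\hat z_{i,k}-\hat z_{i,k-1},\qquad \sigma_{i,k}=\sum_{j\ne i}\Delta_{j,k},\qquad p_{i,k}=r_{i,k-1}-\Delta_{i,k}.$$

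Then $r_{i,k}=p_{i,k}+T_i\sigma_{i,k}$. Since $\Delta_{j,k}=e_{j,k-1}-e_{j,k}$, Lemma 4 shows that

$$\Delta_{j,k}\ (j\ne i)\ \text{ and }\ \sigma_{i,k}\ \text{ are diffuse given }(\Pi_{k-1},Q_i).\tag{11}$$

Write $\alpha_{i,k}=\|\Delta_{i,k}\|^2$ and $\phi_k=\sum_i\alpha_{i,k}$.

**Lemma 5.** *Suppose that for all $i,k$ and all bounded $\Pi_k$-measurable $y$,*

$$|\langle y,T_i\sigma_{i,k}\rangle|\le\lambda\|y\|\|\sigma_{i,k}\|+o(1).\tag{12}$$

*Write $\approx$ for equality up to $O(\lambda\phi_k)+o(1)$. Then*

$$\|p_{i,k}\|^2\approx\|r_{i,k-1}\|^2-\alpha_{i,k},\qquad\|\sigma_{i,k}\|^2\approx\phi_k-\alpha_{i,k},\qquad\|r_{i,k}\|^2\approx\|p_{i,k}\|^2+s^2(\phi_k-\alpha_{i,k}).$$

*Also $\sum_k\phi_k\le C+o(1)$. The constants depend only on $n$ and $\kappa$.*

*Proof.* The vector $r_{i,k}$ is diffuse given $\Pi_k$. With (12), this gives $\langle p_{i,k},\Delta_{j,k}\rangle\approx0$ for every $j$. The case $j=i$ is the first relation.

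For $j\ne i$, (11) gives $\langle r_{i,k-1},\Delta_{j,k}\rangle=o(1)$. Hence $\langle\Delta_{i,k},\Delta_{j,k}\rangle\approx0$, which gives the second relation.

By (11), $\langle T_ir_{i,k-1},\sigma_{i,k}\rangle=o(1)$. Together with (12), this gives $\langle p_{i,k},T_i\sigma_{i,k}\rangle\approx0$. By (7) and (12), $\|T_i\sigma_{i,k}\|^2\approx s^2\|\sigma_{i,k}\|^2$. The third relation follows.

Increments at different times are asymptotically orthogonal by (11). So $\sum_k\phi_k=\|\hat z_K-\hat z_0\|^2+o(1)$. ∎

## C Missing proofs

### C.1 Lower bound in Theorem 2

Let $\mathcal S_k$ be the set of speakers in round $k$. It contains each agent with probability $\pi$, where $\pi=1/n$ in the sampled model and $\pi=1$ in the parallel model.

Pin the transcript after each round, and regard each agent's pinning bits as part of its message $m_i$. By Lemma 3, $m_i$ is still a function of $(\Pi_{k-1},\mathcal S_k,Q_i)$. Its length is at most $R\mathbf 1_{i\in\mathcal S_k}d+o(d)$.

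**Step 1: the new part of a residual is Gaussian.** Fix $i$ and $k$. Write $w=r_{i,k-1}$, $\sigma=\sigma_{i,k}$ and $\Pi'=(\Pi_{k-1},\mathcal S_k,m_i)$. Given $\Pi'$, the rest of $\Pi_k$ is independent of $Q_i$.

Round $w$ to $\tilde w$ at any fixed precision, and apply Lemma 2 with $Y=(\Pi',\tilde w)$. Then $T_i^\circ$ is independent of $(\Pi_k,\tilde w)$.

The proof of (11) allows additional conditioning on $\mathcal S_k$, which is independent of the past and is contained in $\Pi_k$. Hence (8) gives $T_i\sigma=T_i^\circ\sigma+o(1)$.

Given $(\Pi_k,\tilde w)$, the law of $T_i^\circ\sigma$ is invariant under rotations fixing $\sigma$. By (7) and (F1), its component along $\sigma$ is $o(1)$ and its norm is $s\|\sigma\|+o(1)$. With extra randomness we can therefore write

$$T_i\sigma=\omega\xi+o(1),\qquad\omega=s\|\sigma\|,\qquad\xi\sim\mathcal N(0,I/d)\ \text{independent of }(\Pi_k,\tilde w).\tag{13}$$

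In particular, (12) holds with $\lambda=0$.

**Step 2: volume.** Let $S^\zeta$ be the open $\zeta$-neighborhood of $S$, and let $\operatorname{rad}(S)$ be the radius of a ball with the same volume as $S$.

Let $\nu$ be a bounded function of $\Pi$. We say that $w$ has *width $\nu$ given $\Pi$* if $\mathbb P(w\in S)\to0$ for every fixed $\zeta>0$ and every $\Pi$-dependent set $S$ satisfying $\operatorname{rad}(S^\zeta)^2\le\nu-\zeta$ whenever it is nonempty. Width has the following properties.

1. It implies $\|w\|^2\ge\nu-o(1)$. To see this, take $S$ to be a centered ball.
2. It is preserved by adding to $w$ a function of $\Pi$ or an $o(1)$ term. Translate $S$, or enlarge it by $\zeta/2$.
3. Revealing $R'd+o(d)$ more bits leaves width $4^{-R'}\nu$, where $R'$ is a bounded function of $\Pi$. The union of the sets over all continuations multiplies the largest volume by at most $2^{R'd+o(d)}$.
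4. It is preserved by revealing information independent of $w$ given $\Pi$. For each value of $\Pi$, choose the continuation whose set is most likely to contain $w$.

We also claim that if $w=r_{i,k-1}$ has width $\nu$ given $\Pi_k$, then $w+T_i\sigma$ has width $\nu+\omega^2$.

Suppose not. Along a subsequence, $\mathbb P(w+T_i\sigma\in S)\ge p>0$ for sets with $\operatorname{rad}(S^\zeta)^2\le\nu+\omega^2-\zeta$ whenever they are nonempty. Apply (13) with rounding precision $\zeta/4$, and put

$$S_1=\{x:\mathbb P_\xi(x+\omega\xi\in S^{\zeta/3})\ge p/2\}.$$

We have $\mathbb P(\tilde w+\omega\xi\in S^{\zeta/3})\ge p-o(1)$. By independence, $\mathbb P(\tilde w\in S_1)\ge p/2-o(1)$. Hence $\mathbb P(w\in S_1^{\zeta/3})\ge p/2-o(1)$.

Every $x$ in $A=S_1^{2\zeta/3}$ satisfies $\mathbb P_\xi(x+\omega\xi\in S^\zeta)\ge p/2$. In particular, $\operatorname{vol}A\le(2/p)\operatorname{vol}S^\zeta$. If $A$ is nonempty, let $X$ be uniform in the centered ball of radius $\operatorname{rad}(A)$. Then (F3) gives

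$$\mathbb P\big(\|X+\omega\xi\|\le\operatorname{rad}(S^\zeta)\big)\ge p/2 .$$

But $\|X+\omega\xi\|^2=\operatorname{rad}(A)^2+\omega^2+o(1)$, uniformly over bounded radii and $\omega$. Thus $\operatorname{rad}(A)^2\le\nu-\zeta/2$ for large $d$. Since $A$ is the $\zeta/3$-neighborhood of $S_1^{\zeta/3}$, this contradicts the width of $w$. The claim is proved.

Initially, $r_{i,0}$ is an $\mathcal N(0,I/d)$ vector up to $o(1)$. It has width $1$, because centered balls maximize Gaussian measure for a given volume.

In each round, reveal first $\mathcal S_k$, then $m_i$, then the other messages. By properties 2–4 and the claim, $r_{i,k}$ has width $N_{i,k}$ given $\Pi_k$, where

$$N_{i,0}=1,\qquad N_{i,k}=\big(1-(1-\epsilon)\mathbf 1_{i\in\mathcal S_k}\big)N_{i,k-1}+s^2\|\sigma_{i,k}\|^2 .$$

**Step 3: a potential.** Let $N_k=\sum_iN_{i,k}$ and $E_k=\sum_i\|r_{i,k}\|^2$. Lemma 5 and (3) give

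$$E_k=E_{k-1}-\frac n\Lambda\phi_k+o(1),\qquad N_k=N_{k-1}-(1-\epsilon)\sum_{i\in\mathcal S_k}N_{i,k-1}+\Big(1-\frac n\Lambda\Big)\phi_k+o(1).$$

Set $F_k=\frac n\Lambda N_k+(1-\frac n\Lambda)E_k$. The terms in $\phi_k$ cancel in $F_k-F_{k-1}$. By property 1, $N_k-o(1)\le F_k\le E_k+o(1)$.

All these quantities are bounded, and $\mathcal S_k$ is independent of the past. Hence

$$\mathbb EF_k\ge\Big(1-\frac{\pi n(1-\epsilon)}\Lambda\Big)\mathbb EF_{k-1}-o(1).$$

Since $F_0=n+o(1)$, we get $\frac1n\mathbb EE_K\ge(1-\pi n(1-\epsilon)/\Lambda)^K-o(1)$. Appendix B.4 completes the proof. ∎

### C.2 Lower bound in Theorem 3

Fix a small $\gamma>0$. Cut the protocol into $K=\lceil B/\gamma\rceil$ blocks of at most $\lceil\gamma d\rceil$ bits, and pin after each block. For large $d$, each extended block has at most $2\gamma d$ bits, and the total is at most $Bd+o(d)$. Interaction inside a block is unrestricted.

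**Step 1: condition (12) holds with $\lambda=C_1\sqrt\gamma$, for an absolute constant $C_1$.**

Suppose not. Then for some $i,k,y$ and $\zeta>0$, along a subsequence, the event

$$\langle y,T_i\sigma_{i,k}\rangle>\lambda\|y\|\|\sigma_{i,k}\|+\zeta$$

has probability at least $\zeta$. On this event, $\|y\|$ and $\|\sigma_{i,k}\|$ are bounded away from zero.

Let $J=\lceil(B+1)/\gamma\rceil$. Draw $J$ copies of $\Pi_k$, conditionally independent given $(\Pi_{k-1},Q_i)$. They yield pairs $(y^l,\sigma^l)$. By Jensen's inequality, the event holds for all copies with probability at least $\zeta^J$. By (11), $\langle\sigma^l,\sigma^{l'}\rangle=o(1)$ for $l\ne l'$.

So, with probability at least $\zeta^J/2$, the matrix

$$X=\sum_{l=1}^J\frac{y^l\sigma^{l\top}}{\|y^l\|\|\sigma^l\|}$$

satisfies $\|X\|_F^2\le2J$ and $\langle X,T_i\rangle>\lambda J$.

The copies share the prefix $\Pi_{k-1}$. Hence $X$ takes at most $2^{(B+1)d+2J\gamma d}\le2^{3J\gamma d}$ values. For each fixed $X$ with $\|X\|_F^2\le2J$, (F1) gives

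$$\mathbb P(\langle X,T_i\rangle>\lambda J)\le e^{-c\lambda^2Jd}$$

for large $d$, where $c>0$ is absolute. With $C_1^2=3/c$, the union bound tends to zero. This is a contradiction.

**Step 2: removing residual costs bits.** We construct $\beta_{i,k}\in[0,1]$ such that

$$\beta_{i,k}\|r_{i,k-1}\|^2\le\|p_{i,k}\|^2+o(1),\qquad\prod_{i,k}\beta_{i,k}\ge4^{-B}-o(1).\tag{14}$$

Fix $i$, drop it from the notation, and put $\sigma_0=u$. By (11), all inner products between the vectors $\Delta_k,\sigma_k$ at different times are $o(1)$, as are the products $\langle r_{k-1},\sigma_k\rangle$. Choose $\zeta_d\to0$ so slowly that all of them are $o(\zeta_d^4)$ in probability. Call a vector *long* if its norm is at least $\zeta_d$.

Let $U$ be the span of the long vectors among $\sigma_0,\dots,\sigma_K$. If $\sigma_k$ is long, let $\Delta_k'$ be $\Delta_k$ minus its projection on $\sigma_k$. Otherwise let $\Delta_k'=\Delta_k$.

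After normalization, the long $\sigma_k$ and the long $\Delta'_k$ are asymptotically orthonormal. Gram–Schmidt therefore produces orthonormal vectors $y_k\in U^\perp$, one for each long $\Delta_k'$, with $y_k=\Delta_k'/\|\Delta_k'\|+o(1)$. For these $k$, define

$$Z_k=U+TU+\operatorname{span}\{y_l:l<k\},\qquad\beta_k=\operatorname{dist}(y_k,Z_k)^2 .$$

For the other $k$, put $\beta_k=1$.

The residual

$$r_{k-1}=T\sum_{0\le l<k}\sigma_l-\sum_{1\le l<k}\Delta_l+o(1)$$

is within $o(1)$ of some $r'\in Z_k$. For every real $t$,

$$\beta_k\|r'\|^2\le\|r'\|^2-\langle y_k,r'\rangle^2\le\|r'-ty_k\|^2 .$$

Taking $t=\|\Delta_k'\|$ gives $\beta_k\|r_{k-1}\|^2\le\|r_{k-1}-\Delta_k'\|^2+o(1)$. This also holds when $\Delta_k'$ is not long.

The vector $\Delta_k-\Delta_k'$ is orthogonal to $\Delta_k'$, and its inner product with $r_{k-1}$ is $o(1)$. So $\|r_{k-1}-\Delta_k'\|^2\le\|p_k\|^2+o(1)$. This proves the first part of (14).

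For the second part, fix a possible value of $\Pi_K$. This fixes $U$ and the $y_k$. Consider the resulting $\beta_k$ under the *unconditioned* law of $T$.

The projection of $TU$ on $U^\perp$ has dimension at most $K+1$, and its law is invariant under rotations of $U^\perp$. We may therefore hold it fixed and treat the $y_k$ as a uniformly random orthonormal frame. Given the earlier vectors, $1-\beta_k$ is then the squared projection of a uniform unit vector in dimension $d-O(1)$ on a subspace of dimension $\ell\le K+1$.

So $\beta_k$ is conditionally $\mathrm{Beta}(d/2-O(1),\ell/2)$, or equals $1$ if $\ell=0$. For fixed $0<\chi<1/2$, the conditional expectation of $\beta_k^{-\chi d}$ tends to $(1-2\chi)^{-\ell/2}$. Since the agents are independent,

$$\mathbb E\prod_{i,k}\beta_{i,k}^{-\chi d}=O(1).$$

Markov's inequality and a union bound over transcripts now give, for the actual transcript,

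$$\mathbb P\Big(\prod_{i,k}\beta_{i,k}\le x\Big)\le2^{Bd+o(d)}x^{\chi d}.$$

For $x<4^{-B}$ and $\chi$ close to $1/2$, this tends to zero. This proves (14).

**Step 3: optimization over all schedules.** The finitely many scalars in Lemma 5 and (14) are bounded. Pass to any subsequential limit in distribution. The relations then hold almost surely without their $o(1)$ terms. The constants in $O(\cdot)$ below do not depend on $\gamma$.

Let $\tau=\sqrt\lambda$, and define

$$A_{i,0}=1+\tau,\qquad A_{i,k}=A_{i,k-1}-\alpha_{i,k}+s^2(\phi_k-\alpha_{i,k}).$$

By Lemma 5, the gap $\nu_{i,k}:=A_{i,k}-\|r_{i,k}\|^2$ equals $\tau+O(\lambda)$. It lies in $[\tau/2,2\tau]$ when $\gamma$ is small. Using (14) and $\beta_{i,k}\le1$,

$$A_{i,k-1}-\alpha_{i,k}=\|p_{i,k}\|^2+\nu_{i,k-1}+O(\lambda\phi_k)\ge\big(1-O(\tau\phi_k)\big)\beta_{i,k}A_{i,k-1}>0 .$$

Since $\sum_k\phi_k\le C$, we obtain

$$\mathcal J:=\sum_{i,k}\ln\frac{A_{i,k-1}}{A_{i,k-1}-\alpha_{i,k}}\le B\ln4+O(\tau).\tag{15}$$

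Interpolate each $A_i$ linearly on $[0,K]$. On $(k-1,k)$, set $\alpha_i=\alpha_{i,k}$ and $\phi=\phi_k$. With $A=\sum_iA_i$, we have

$$A_i'=s^2\phi-(1+s^2)\alpha_i,\qquad A'=-\frac n\Lambda\phi .$$

Because $A_i(k-1+t)\ge A_{i,k-1}-t\alpha_{i,k}$ for $t\in[0,1]$, we have $\mathcal J\ge\int_0^K\sum_i\alpha_i/A_i$. Moreover, $\sum_i1/A_i\ge n^2/A$ gives

$$(1+s^2)\sum_i\frac{\alpha_i}{A_i}=s^2\phi\sum_i\frac1{A_i}-\Big(\sum_i\ln A_i\Big)'\ge-ns^2\Lambda(\ln A)'-\Big(\sum_i\ln A_i\Big)'.$$

Integrate, and use $\sum_i\ln A_i\le n\ln(A/n)$, which is an equality at time $0$. By (3), $n(1+s^2\Lambda)=(1+s^2)\Lambda$. Therefore

$$\mathcal J\ge\Lambda\ln\frac{A(0)}{A(K)}.$$

Combining this with (15) yields

$$\frac1n\sum_i\|r_{i,K}\|^2\ge4^{-B/\Lambda}-O(\gamma^{1/4}).$$

By Appendix B.4, $\liminf_dD_d(B)$ satisfies the same bound. Letting $\gamma\to0$ completes the proof. ∎
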